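# A Sharp Width Threshold for the Jacobian-Regularised Training of a Neural Network

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim and Yang (2024) showed that the tangent kernel of a sufficiently wide multilayer perceptron (MLP) stays constant under Jacobian-regularised training. We study how wide the MLP must be. For one hidden layer and $N$ well-spread inputs in dimension $d_0$, the threshold is $Nd_0$, up to logarithmic factors. Below width $cNd_0/\epsilon$, training moves individual kernel entries by more than $\epsilon$. At width $\tilde O(Nd_0/\epsilon^2)$, the whole Gram matrix stays within a factor $1\pm\epsilon$ of its limit forever. Without the regulariser, width $\tilde O(N/\epsilon^2)$ suffices on the same data. We extend the lower bound, up to one logarithm, to erf networks of every depth when $N\le d_0/4$.

## 1. Introduction

Infinite-width analysis replaces the training of a neural network by a linear equation driven by the Neural Tangent Kernel (NTK) (Jacot et al., 2018). Kim and Yang (2024) carried this analysis over to *robust training*, which penalises the network's input-output Jacobian. The driving kernel is then the Jacobian NTK (JNTK), and their Theorem 4.5 states that it is nearly constant during training once the width exceeds some threshold $F$.

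Their threshold is implicit. Leaving aside its non-quantitative part, they estimate it as $O(N^2(\log N)^{12L})$ at depth $L$, and compare this with the requirement of standard NTK theory. Our goal is to find out how far the threshold can be lowered. One might hope for width about $N$, because a network with one hidden layer of that width already has as many parameters as robust training has constraints.

We show that width of order $Nd_0$ is necessary. Robust training has to remove the random Jacobian that the network has at initialisation. While this Jacobian survives, the regulariser shrinks the output layer, and it survives long enough to remove a fraction of order at least $\min(1,Nd_0/m)$ of that layer's squared norm at width $m$. We prove that the other layers do not make up for this loss in the kernel.

For one hidden layer, we also prove a matching upper bound. The dependence on $N$ is therefore linear, and the regulariser increases the required width by a factor of at least $d_0$, up to logarithms.

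Section 2 fixes the setting. Sections 3 and 4 present the lower and upper bounds, and Section 5 discusses related work and what remains open. Proofs omitted from the main text are in the appendices.

## 2. Setup

We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the spectral norm. We use the MLP of Kim and Yang, with $L$ hidden layers of width $m$:
$$h^0=x\in\mathbb R^{d_0},\qquad g^l=W^lh^{l-1},\qquad h^l=\phi(g^l)/\sqrt m,\qquad f_\theta(x)=\kappa\langle a,h^L\rangle .$$
The parameters $\theta=(W^1,\dots,W^L,a)$ are initialised independently from $\mathcal N(0,1)$. They follow the gradient flow $\dot\theta_t=-\nabla\mathcal L(\theta_t)$ of
$$\mathcal L(\theta)=\frac1{2N}\sum_{i=1}^N\Big((f_\theta(x_i)-y_i)^2+\lambda|\nabla_xf_\theta(x_i)|^2\Big),$$
where $\kappa,\lambda\in(0,1]$. Standard training is the case $\lambda=0$. We always assume $|x_i|=1$ and $|y_i|\le1$, and $X$ is the matrix with rows $x_i$. The symbol $\Delta$ denotes change from initialisation.

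The *finite JNTK* $\Theta_\theta$ is the Gram matrix of the parameter gradients of the $N(d_0+1)$ quantities $f_\theta(x_i)/\kappa$ and $\partial_\alpha f_\theta(x_i)/\kappa$. Its infinite-width limit at initialisation is $\Theta$. Its entries include the ordinary NTK,
$$\Theta_\theta(x,x')_{00}=\kappa^{-2}\langle\nabla_\theta f_\theta(x),\nabla_\theta f_\theta(x')\rangle .$$

**Assumption 2.1 (Activation).** The function $\phi$ is smooth and not affine, its derivatives of positive order are bounded, $\phi''$ is integrable, and $\mathbb E_{z\sim\mathcal N(0,1)}\phi(z)^2=1$.

Normalised GeLU, erf, tanh and softplus satisfy this assumption.

**Assumption 2.2 (Spread Dataset).** For a fixed $K\ge1$, we have $d_0^{1/K}\le N\le d_0^K$, $N\geq 2$, and $|\langle x_i,x_j\rangle|\le N^{-1/K}$ for $i\ne j$.

For every fixed $s>0$, a sample of $\lceil d_0^s\rceil$ uniform points on the sphere is spread for a suitable $K$, with probability tending to one. For $L=1$, Lemma B.1 gives $\lambda_{\min}(\Theta)\ge c(\phi,K)>0$ on spread data. Thus Kim and Yang's full-rank assumption holds with a constant margin.

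## 3. Lower Bound on the Width

Our first result shows that training changes even the ordinary NTK entries.

**Theorem 3.1 (Drift of the Finite JNTK).** *Let $L=1$ and $\delta\in(0,1)$, and suppose that Assumptions 2.1 and 2.2 hold. There is $c=c(\phi,K,\delta)>0$ with the following property. Fix $\epsilon\in(0,c]$ and $\kappa,\lambda\in(0,1]$, and let $d_0$ be sufficiently large. If*
$$1/c\le m\le cNd_0/\epsilon,$$
*then with probability at least $1-\delta$, there is a time $t$ at which*
$$\frac1N\sum_i\Theta_{\theta_t}(x_i,x_i)_{00}\le\frac1N\sum_i\Theta_{\theta_0}(x_i,x_i)_{00}-3\epsilon .$$

Some entry therefore fails to stay within $\epsilon$ of any fixed value. So the threshold in Kim and Yang's Theorem 4.5 must be at least of order $Nd_0/\epsilon$, for every choice of labels. The failure is caused by training: at initialisation, Bernstein's inequality makes these entries accurate already at width $O(\epsilon^{-2}\log N)$. Since $c$ does not depend on $\kappa$ or $\lambda$, small fixed values of these parameters do not help.

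The obstruction persists in deep networks.

**Theorem 3.2 (Drift at Every Depth).** *Let $\phi$ be the normalised erf, $L,K\ge2$ and $\delta\in(0,1)$. There is $c=c(L,K,\delta)>0$ such that for each $\epsilon\in(0,c]$, there are $m_0$ and a finite configuration $\mathcal P$ of unit vectors with the following property. Fix $\kappa,\lambda\in(0,1]$, and let $d_0$ be sufficiently large. Suppose that the inputs include an isometric copy of $\mathcal P$, that $\|X\|\le K$ and $N\le d_0/4$, and that*
$$\max(N,m_0)\le m\le\frac{cNd_0}{\epsilon\log d_0}.$$
*Then with probability at least $1-\delta$, some entry $\Theta_{\theta_t}(x_i,x_j)_{00}$ moves by at least $3\epsilon$ during training.*

An example is $\mathcal P$ together with orthonormal inputs orthogonal to it. On this dataset, $\lambda_{\min}(\Theta)$ is again bounded below by a constant (Remark D.1).

Both theorems follow from a deterministic lemma. Its condition (a) says that no nearby network has a small Jacobian. Its condition (b) says that a statistic $T$ of the kernel detects, to first order, the shrinking of the output layer.

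**Lemma 3.3.** *Let $E=\lambda\kappa^2d_0$, and let $R,c_1,C_1,C_2,\chi,\zeta>0$ satisfy $E\ge1/c_1$ and $\mathcal L(\theta_0)\le C_1E$. Suppose that whenever $|\Delta\theta|\le R$,*

*(a) $\frac1N\sum_i|\nabla_xf_\theta(x_i)|^2\ge c_1\kappa^2d_0$, and*

*(b) $T(\theta)-T(\theta_0)\le\big(2\chi\langle a_0,\Delta a\rangle+C_2|\Delta\theta|^2\big)/m+\zeta$.*

*Then $T(\theta_t)\le T(\theta_0)-c_2R^2/m+\zeta$ for some $t$, where $c_2>0$ depends only on $c_1,C_1,C_2,\chi$.*

*Proof.* We have $\int_0^\infty|\dot\theta|^2\le\mathcal L(\theta_0)\le C_1E$. By Cauchy–Schwarz, $|\Delta\theta_t|\le R$ for $t\le t_1:=R^2/(C_1E)$. Both $f$ and $\nabla_xf$ are linear in $a$, so for these times,
$$\frac{d}{dt}|a|^2=-\frac2N\sum_i\Big((f(x_i)-y_i)f(x_i)+\lambda|\nabla_xf(x_i)|^2\Big)\le\frac12-2c_1E\le-c_1E .$$
Hence $2\langle a_0,\Delta a_t\rangle\le|a_t|^2-|a_0|^2\le-c_1Et$.

We now find a time at which the quadratic term in (b) is small. Hardy's inequality gives
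$$\int_0^\infty\frac{|\Delta\theta_t|^2}{t^2}\,dt\le4\int_0^\infty|\dot\theta_t|^2dt\le4C_1E .$$
Let $\eta=\chi c_1/(2C_2)$. Some $t\in[e^{-4C_1/\eta}t_1,\,t_1]$ must then satisfy $|\Delta\theta_t|^2\le\eta Et$. At this time, (b) gives $T(\theta_t)-T(\theta_0)\le-\chi c_1Et/(2m)+\zeta$, which proves the claim. ∎

Appendices C and D verify the two conditions. For (a), we construct a random direction that is strongly correlated with the initial Jacobians and weakly correlated with every change that nearby parameters can make to them. For (b) in deep networks, we combine NTK entries at $L$ different angles so that the first-order contributions of all hidden layers cancel.

## 4. Matching Upper Bound

Just above the width in Theorem 3.1, the kernel is constant in a much stronger sense.

**Theorem 4.1 (Constancy at Near-Linear Width).** *Let $L=1$ and $\delta\in(0,1)$, and suppose that Assumptions 2.1 and 2.2 hold. Put $n=N(d_0+1)$. There is $C=C(\phi,K,\kappa,\lambda,\delta)$ such that if $m\ge C$ and*
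$$\epsilon:=(\log m)^C\sqrt{n/m}\le1,$$
*then with probability at least $1-\delta$, for all $t\ge0$,*
$$(1-\epsilon)\Theta\preceq\Theta_{\theta_t}\preceq(1+\epsilon)\Theta,\qquad\mathcal L(\theta_t)\le e^{-t/(CN)}\mathcal L(\theta_0).$$
*The same holds for standard training with $n=N$, where the kernels are the $N\times N$ NTK matrices.*

The diagonal blocks of $\Theta$ have bounded spectral norm. So every entry is accurate to $O(\epsilon)$, and so is every block in spectral norm. In the blockwise Frobenius norm used by Kim and Yang, the error is $O(\epsilon\sqrt{d_0})$.

Theorems 3.1 and 4.1 locate the threshold at $Nd_0$, up to logarithms, for both entrywise and spectral accuracy. They also separate the two training methods. Throughout the range $N(\log d_0)^{C}\le m\le Nd_0$, for a suitable constant $C$, the NTK is asymptotically constant under standard training and changes by a constant under robust training.

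To prove Theorem 4.1, we show that each neuron moves by $\tilde O(\sqrt{n/m})$. Bounding its velocity by Cauchy–Schwarz would give only $\tilde O(n/\sqrt m)$, and hence a quadratic width. We instead compare with the network trained without that neuron, whose residuals are independent of it.

## 5. Related Works and Conclusion

The closest work is Kim and Yang (2024). Sufficient widths for other losses with derivatives are studied by Cocola and Hand (2020) and Lyu (2026). We know of no earlier lower bound on the drift of the JNTK during training.

For standard training of shallow networks, known sufficient widths include order $N^2/d_0$ with a fixed output layer (Oymak and Soltanolkotabi, 2020) and order $N^{3/2}$ (Song et al., 2021). Linear or smaller widths suffice under tailored initialisations (Nguyen, 2021; Bombari et al., 2022). See Tsipory et al. (2026) for a recent global convergence result and a survey of eigenvalue bounds. For a fixed dataset, the NTK is known to move at order $1/m$ (Dyer and Gur-Ari, 2020; Huang and Yau, 2020). Our results concern the dependence on $N$ and $d_0$.

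Several of our ideas have precedents. Chizat et al. (2019) identified the role of the initial output in lazy training, and Lewkowycz and Gur-Ari (2020) used homogeneity to show that weight decay shrinks the NTK. Lemma B.1(a) adapts the Hermite argument of Oymak and Soltanolkotabi (2020) and Nguyen and Mondelli (2020). Leave-one-out trajectories follow Ma et al. (2020).

We have shown that the constancy of the JNTK needs, and for one hidden layer is ensured by, about one neuron per scalar constraint. Our two bounds do not match in their dependence on $\epsilon$. For deep networks we have no matching upper bound, and the lower bound does not cover GeLU or $N\gg d_0$. The lower bounds also rely on the independent Gaussian initialisation. Finally, we have not determined the width at which the learnt predictor approaches the kernel regressor.

## A. Review of Probabilistic Tools

Constants $c,C$ may change from line to line. In Appendices C and D, they depend only on $\phi,K,L,\delta$. There we use boundedly many random events. Each is given probability as close to one as needed by adjusting constants and taking $m,d_0$ large. In particular, we pass from expectation bounds to such events by Markov's inequality.

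**Gaussian width** (Vershynin, 2018). Let $\mathcal G(S)=\mathbb E\sup_{s\in S}\langle\xi,s\rangle$ for a standard Gaussian $\xi$, and let $\mathrm{rad}(S)=\sup_{s\in S}|s|$.

- *Sudakov–Fernique.* A $b$-Lipschitz map multiplies $\mathcal G$ by at most $b$.
- *Concentration.* The supremum exceeds its mean by $u\,\mathrm{rad}(S)$ with probability at most $e^{-u^2/2}$.
- *Chevet.* $\mathcal G(S\otimes S')\le C(\mathrm{rad}(S)\mathcal G(S')+\mathrm{rad}(S')\mathcal G(S))$.
- *VC bound.* The indicator vectors of affine halfspaces on $N$ points of $\mathbb R^{d_0}$ have width at most $C\sqrt{Nd_0}$.

We also use that, for $m\ge N$, an $m\times N$ matrix with independent centred rows of sub-Gaussian norm at most $b$ has spectral norm at most $Cb\sqrt m$, except with probability $2e^{-m}$.

**Poincaré inequality** (Pisier, 1986). For a tensor-valued function $G$ of a standard Gaussian and $p\ge2$, we have $\|G-\mathbb EG\|_{L^p}\le C\sqrt p\,\|\nabla G\|_{L^p}$.

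**Matrix Chernoff bound** (Tropp, 2012). Let $A_r$ be i.i.d. $n\times n$ matrices with mean $\bar A\succ0$ and $0\preceq A_r\preceq b\bar A$. For $\epsilon\le1$, the average of $m$ of them lies between $(1-\epsilon)\bar A$ and $(1+\epsilon)\bar A$, except with probability $2ne^{-\epsilon^2m/(3b)}$.

**Master theorem** (Yang, 2020). Consider a fixed program that starts from Gaussian vectors and applies polynomially bounded coordinatewise maps, matrices $\bar W$ with independent $\mathcal N(0,1/m)$ entries, and their transposes. Averages over coordinates of polynomially bounded functions of its vectors $u$ converge almost surely to the corresponding expectations of variables $Z^u$. Coordinatewise maps act on these variables directly, and
$$Z^{\bar Wu}=\hat Z^{\bar Wu}+\sum_yZ^y\,\mathbb E\frac{\partial Z^u}{\partial\hat Z^{\bar W^\top y}},$$
where the sum runs over earlier products $\bar W^\top y$. The same rule holds with $\bar W$ and $\bar W^\top$ exchanged. The hatted variables are centred Gaussians with $\mathbb E\hat Z^{\bar Wu}\hat Z^{\bar Wu'}=\mathbb EZ^uZ^{u'}$. Families belonging to different matrices, or to a matrix and its transpose, are independent of one another and of the initial vectors.

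## B. Features of a Single Neuron

For $v=(\alpha_i,v_i)_{i\le N}\in\mathbb R^n$, with $\alpha_i\in\mathbb R$ and $v_i\in\mathbb R^{d_0}$, define
$$F_v(w)=\langle v,\Phi(w)\rangle=\sum_i\Big(\alpha_i\phi(\langle w,x_i\rangle)+\phi'(\langle w,x_i\rangle)\langle w,v_i\rangle\Big).$$
For $w\sim\mathcal N(0,I)$, let $\Sigma=\mathbb E\Phi\Phi^\top$ and $\|v\|_\Sigma=\|F_v\|_{L^2}$. When $L=1$, the matrix $\Sigma$ is the contribution of the output layer to $\Theta$, so $\Theta\succeq\Sigma$. For standard training, delete the $v_i$ and put $n=N$.

**Lemma B.1.** *Under Assumptions 2.1 and 2.2, there is $k=k(K)\ge3$ such that the seminorms in $v$ given by*
$$S_v(w)^2=|v|^2+\sum_i\langle w,v_i\rangle^2,\qquad\rho_v(w)^2=S_v(w)^2+\sum_{j=0}^{k-1}|\nabla^jF_v(w)|^2$$
*have the following properties.*

*(a) $c|v|\le\|v\|_\Sigma\le C\sqrt n|v|$.*

*(b) If $|w'-w|\le1$ and $j\le2$, then $|\nabla^jF_v(w')|\le C\rho_v(w)$.*

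*(c) $\|\rho_v\|_{L^p}\le Cp^k\|v\|_\Sigma$ for $p\ge2$.*

*(d) If $b\ge1$, $|w|\le b\sqrt{d_0}$ and $\max_i|\langle w,x_i\rangle|\le b$, then $\rho_v(w)\le Cb\sqrt n|v|$.*

*Proof.* Consider symmetrised tensors $T_i=\mathrm{Sym}(x_i^{\otimes(j-1)}\otimes z_i)$. They satisfy $|z_i|^2\le j|T_i|^2$ and, for $i\ne i'$,
$$|\langle T_i,T_{i'}\rangle|\le N^{-(j-2)/K}|z_i||z_{i'}|.$$
Choose $k$ so that $j2^{1-(j-2)/K}\le1/2$ for all $j\ge k$. Gershgorin's theorem gives
$$\tfrac12\sum_i|T_i|^2\le\Big|\sum_iT_i\Big|^2\le\tfrac32\sum_i|T_i|^2\qquad(j\ge k).\tag{1}$$

(a) Write $v_i=\beta_ix_i+u_i$ with $u_i\perp x_i$. Let $c_j$ and $e_j$ be the orthonormal Hermite coefficients of $\phi(z)$ and $z\phi'(z)$. The degree-$j$ Hermite component of the $i$-th summand of $F_v$ corresponds isometrically to $T_i$ with $z_i=(\alpha_ic_j+\beta_ie_j)x_i+jc_ju_i$. By (1),
$$\|v\|_\Sigma^2\ge\frac12\sum_i\sum_{j\ge k}\big((\alpha_ic_j+\beta_ie_j)^2+jc_j^2|u_i|^2\big).$$
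It suffices to show that $(c_j)_{j\ge k}$ and $(e_j)_{j\ge k}$ are linearly independent.

Otherwise some nontrivial combination $\alpha\phi+\beta z\phi'$ is a polynomial, which must be affine because it grows at most linearly. As $\phi$ is not affine, $\beta\ne0$. Differentiating gives $z\phi''+s\phi'=s'$ for constants $s,s'$. If $s=0$, evaluation at zero gives $s'=0$, so $\phi''=0$. If $s\ne0$, then $\phi'-s'/s$ is a multiple of $|z|^{-s}$ on each half-line, and it vanishes because it is bounded. Both cases make $\phi$ affine, a contradiction.

The upper bound in (a), and part (d), follow from the triangle and Cauchy–Schwarz inequalities.

(b) The $k$-th derivative of the $i$-th summand is again of the form $T_i$, with $|z_i|\le C(|\alpha_i|+|v_i|+|\langle w,v_i\rangle|)$. So (1) gives $|\nabla^kF_v|\le CS_v$ everywhere. Since $S_v(w')\le2S_v(w)$, Taylor's theorem proves (b).

(c) Gaussian integration by parts gives $|\mathbb E\nabla^jF_v|\le\sqrt{j!}\,\|v\|_\Sigma$. Also, $\|S_v\|_{L^p}\le C\sqrt p|v|$. Apply the Poincaré inequality to $\nabla^jF_v$ for $j=k-1,\dots,0$, and use (a). ∎

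## C. Proof of Theorem 3.1

We apply Lemma 3.3. At any fixed depth, $\mathbb Ef(x)^2\le C\kappa^2$ and $\mathbb E|\nabla_xf(x)|^2\le C\kappa^2d_0$ at initialisation. So $\mathcal L(\theta_0)\le C_1E$ for large $d_0$.

In this section, we keep only the Jacobian coordinates of $\Phi$. Put $n=Nd_0$, $q=\min(m,n)$ and $R=c_3\sqrt q$, for a small constant $c_3\le1$. Let $w_r$ be the initial rows of $W^1$. For fixed $\epsilon$, the width is polynomial in $d_0$, so we may assume that all $|w_r|\le2\sqrt{d_0}$ and that $|a_0|\le2\sqrt m$.

### C.1. The Jacobian stays large

Let $U(\theta)\in\mathbb R^n$ list the Jacobians divided by $\kappa$. Then $U(\theta_0)=Ma_0$, where $M$ has columns $\Phi(w_r)/\sqrt m$.

**Nuclear norm of $M$.** We have $\Sigma\succeq cI$ and $\operatorname{tr}\Sigma\le Cn$. So $\Sigma$ has a spectral projector $\Pi$ of rank at least $n/2$ on whose range its eigenvalues lie in $[c,2C]$. Let $s_j$ be the singular values of $\Pi M$. Since $\mathbb E|\Phi|^4\le Cn^2$, Chebyshev's inequality gives $\sum s_j^2\ge cn$ for $m\ge C$. Moreover,
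$$\mathbb E\sum_js_j^4\le\operatorname{tr}\big((\Pi\Sigma)^2\big)+\mathbb E|\Phi|^4/m\le Cn^2/q .$$
By Hölder's inequality,
$$\|M\|_{\rm nuc}\ge\sum_js_j\ge\Big(\sum_js_j^2\Big)^{3/2}\Big(\sum_js_j^4\Big)^{-1/2}\ge c\sqrt{nq}.$$

**The test direction.** Let $O$ be the partial isometry in the polar decomposition of $M$, and let $\Xi=(\Xi_i)_{i\le N}=Oa_0$. Given the $w_r$, this is a centred Gaussian with covariance at most $I$ and rank at most $q$.

The variable $\langle\Xi,Ma_0\rangle$ is a nonnegative combination of independent $\chi_1^2$ variables, with mean $\|M\|_{\rm nuc}$. By a Chernoff bound, it falls below $\eta$ times its mean with probability at most $\sqrt{e\eta}$. Hence
$$\langle\Xi,U(\theta_0)\rangle\ge c\sqrt{nq},\qquad|\Xi|\le C\sqrt q,\qquad|M^\top\Xi|\le C\sqrt n.\tag{2}$$

**Moving one neuron.** For $u\in\mathbb R^{d_0}$, the difference $F_\Xi(w_r+u)-F_\Xi(w_r)$ equals
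$$\Big\langle u,\sum_i\phi'(\langle w_r+u,x_i\rangle)\Xi_i\Big\rangle+\sum_i\big(\phi'(\langle w_r+u,x_i\rangle)-\phi'(\langle w_r,x_i\rangle)\big)\langle w_r,\Xi_i\rangle .$$
We have $\phi'(z)=\phi'(-\infty)+\int\phi''(s)\mathbb 1[z>s]\,ds$ with $\phi''$ integrable. So the first term has size at most $C|u|\sup_H|\sum_{x_i\in H}\Xi_i|$, where $H$ ranges over affine halfspaces. By Sudakov–Fernique, Chevet and the VC bound, this supremum has expectation at most $C\sqrt n$.

For the second term, fix $r$ and restrict to $|u|\le s$. Its coefficient vector is a $C|w_r|$-Lipschitz function of $Xu$ that vanishes at $u=0$. The set of these vectors therefore has width at most $Cs\sqrt{Nd_0}$ and radius at most $Cs\sqrt{d_0}\|X\|$.

Assumption 2.2 gives $\|X\|^2\le2N^{1-1/K}$, so $\|X\|^2\log m\le N$ for large $d_0$. Apply concentration and a union bound over both signs, all $r$, and the dyadic scales $s$ between $R/\sqrt m$ and $2R$. Altogether,
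$$|F_\Xi(w_r+u)-F_\Xi(w_r)|\le C\sqrt n\,\big(|u|+R/\sqrt m\big)\quad\text{for all }r\text{ and }|u|\le R.\tag{3}$$

**Moving all neurons.** If $|\Delta\theta|\le R$, then $|a|\le3\sqrt m$ and
$$\langle\Xi,U(\theta)-U(\theta_0)\rangle=\langle M^\top\Xi,\Delta a\rangle+\frac1{\sqrt m}\sum_ra_r\big(F_\Xi(w_r+\Delta w_r)-F_\Xi(w_r)\big).$$
By (2), (3) and Cauchy–Schwarz, this has size at most $CR\sqrt n$. For small $c_3$, it follows that $|U(\theta)|\ge\langle\Xi,U(\theta)\rangle/|\Xi|\ge c\sqrt n$. This is condition (a).

### C.2. The kernel detects the output layer

Let $T(\theta)=\frac1N\sum_i\Theta_\theta(x_i,x_i)_{00}$, and write $w_r'=w_r+\Delta w_r$. Then
$$T(\theta)=\frac1m\sum_r\big(A(w_r')+a_r^2B(w_r')\big),$$
where $A(w)$ and $B(w)$ are the averages over $i$ of $\phi(\langle w,x_i\rangle)^2$ and $\phi'(\langle w,x_i\rangle)^2$.

Put $\nu=\|X\|/\sqrt N$, which tends to zero, and $\chi=\mathbb E\phi'(z)^2>0$. Both $\sqrt A$ and $B$ are $C\nu$-Lipschitz, and $B$ is bounded with mean $\chi$. So for $|\Delta\theta|\le\sqrt m$, the average of $A$ changes by $O(\nu)$. The Poincaré inequality and the Lipschitz bound also give $\frac1m\sum_r(B(w'_r)-\chi)^2\le C\nu^2$.

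Expand $a_r^2$ around $a_{0r}$, and replace $B$ by $\chi$ in the constant and linear terms. As $\frac1m\sum_ra_{0r}^4\le C$, Hölder's inequality bounds the resulting error by $C\sqrt\nu$. Thus
$$T(\theta)-T(\theta_0)=2\chi\langle a_0,\Delta a\rangle/m+O\big(|\Delta\theta|^2/m+\sqrt\nu\big).$$

This is condition (b). By Lemma 3.3, $T$ falls by at least $c'\min(1,Nd_0/m)-C\sqrt\nu$. The theorem follows by taking $c\le c'/4$ and $d_0$ large. ∎

## D. Proof of Theorem 3.2

Write $\bar W^l=W^l/\sqrt m$ and $D^l=\operatorname{diag}\phi'(g^l)$, and let $\mu=\mathbb E\phi'(z)>0$. Define the backward vectors by
$$p^L=a/\sqrt m,\qquad b^l=D^lp^l,\qquad p^{l-1}=(\bar W^l)^\top b^l .$$
Then $\nabla_xf=\kappa(W^1)^\top b^1$, and
$$\Theta_\theta(x,x')_{00}=\langle h^L(x),h^L(x')\rangle+\sum_{l=1}^L\langle h^{l-1}(x),h^{l-1}(x')\rangle\langle b^l(x),b^l(x')\rangle.\tag{4}$$
The matrices $G^l,H^l,P^l,B^l$ have one such column per input.

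### D.1. Bounds after perturbation

Take at most $m$ unit inputs whose matrix has spectral norm at most $K$. Given the previous layer, the initial rows of $\phi(G^l)$ are independent. They are centred because $\phi$ is odd, and have sub-Gaussian norm at most $C\|H_0^{l-1}\|$ by Gaussian concentration. By induction, $\|H_0^l\|\le C$. We may also assume that $|a_0|\le2\sqrt m$ and that $\|\bar W_0^l\|\le3$ for $l\ge2$.

Let $\varrho=|\Delta\theta|/\sqrt m\le1$. All vectors $h^l,p^l,b^l$ then have norm at most $C$. From $\Delta G^l=W^l\Delta H^{l-1}+\Delta W^lH_0^{l-1}$, we obtain
$$|\Delta G^l|\le C|\Delta\theta|.\tag{5}$$
Put $e(x)=\sum_l|\Delta g^l(x)|/\sqrt m$, so that $\sum_xe(x)^2\le C\varrho^2$.

Call a vector $u$ *flat* if $m\sum_ru_r^4\le C$. Since $\phi'$ is bounded and Lipschitz, Cauchy–Schwarz gives $|\Delta D^l(x)u|\le C\sqrt{e(x)}$ for flat $u$. If all $p_0^l(x)$ are flat, backward induction yields
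$$|\Delta b^l(x)|\le C\big(\varrho+\sqrt{e(x)}\big).\tag{6}$$
By the Master theorem, this flatness has probability tending to one, and that probability is the same for all unit $x$. It therefore fails for only an $o(1)$ fraction of the inputs. Hence
$$|\Delta B^1|\le\big(C\sqrt\varrho+o(1)\big)\sqrt N\qquad(m\to\infty).\tag{7}$$

### D.2. The Jacobian stays large

Let $R^2=c_3\min(m,Nd_0/\log m)$ for a small constant $c_3$. Below, Gaussian widths are those of the sets traced out over $|\Delta\theta|\le R$. Use the identities
$$\Delta B^l=\phi'(G_0^l)\odot\Delta P^l+\Delta\phi'(G^l)\odot P^l,\qquad\Delta P^{l-1}=(\bar W_0^l)^\top\Delta B^l+(\Delta\bar W^l)^\top B^l .$$
The first terms are handled by Sudakov–Fernique. For the second terms, an $m\times N$ standard Gaussian matrix has expected largest entry $O(\sqrt{\log m})$ and expected spectral norm at most $2\sqrt m$. With (5), this gives
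$$\mathcal G(\Delta B^l)\le C\mathcal G(\Delta P^l)+CR\sqrt{N\log m},\qquad\mathcal G(\Delta P^{l-1})\le3\mathcal G(\Delta B^l)+CR\sqrt N .$$
Since $\mathcal G(\Delta P^L)\le R\sqrt N$, we conclude that
$$\mathcal G(\Delta B^1)\le CR\sqrt{N\log m}.\tag{8}$$

Choose a unit vector $x_*$ orthogonal to all inputs. Let $Z$ be the restriction of $W_0^1$ to the orthogonal complement of $x_*$ and the inputs. It is an $m\times d'$ Gaussian matrix with $d'\ge d_0/2$. It is independent of the remaining weights, which determine $B_0^1$, the set in (8), and
$$A=m^{-1/2}\operatorname{diag}\big(\operatorname{sign}p_0^1(x_*)\big)\,\big(\phi'(G_0^1)-\mu\big).$$
The bound for sub-Gaussian rows gives $\|A\|\le C$.

Because $\phi$ is odd, the limiting preactivations of orthogonal inputs are independent. So the limits $Y_*,Y$ of the coordinates of $\sqrt m\,p_0^1(x_*)$ and $\sqrt m\,p_0^1(x_i)$ are Gaussian with covariance $\mu^{2(L-1)}>0$. They are independent of the first-layer preactivations. The inner product of the $i$-th columns of $A$ and $B_0^1$ thus converges to $\operatorname{Var}(\phi'(z))\,\mathbb E[Y\operatorname{sign}Y_*]>0$. These inner products are identically distributed, and bounded on our event. So $\langle A,B_0^1\rangle\ge cN$.

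Let $\Xi=Z^\top A$. Then $\|\Xi\|\le C\sqrt{d_0}$ and $|\Xi|\le C\sqrt{Nd_0}$. The variable $\langle\Xi,Z^\top B_0^1\rangle$ has conditional mean $d'\langle A,B_0^1\rangle$ and variance at most $Cd'N$, so it is at least $cNd_0$. Perturbing the parameters changes it by
$$\langle\Delta Z\,\Xi,B^1\rangle+\langle Z\Xi,\Delta B^1\rangle .$$
The first term has size at most $CR\sqrt{Nd_0}$.

For the second term, let $\Pi$ project onto the range of $A$, and let $Z'$ be an independent copy of $Z$. Given the remaining weights, $\tilde Z=(I-\Pi)Z+\Pi Z'$ is a standard Gaussian matrix independent of $\Xi$. By Sudakov–Fernique and (8),
$$\sup|\langle\tilde Z\Xi,\Delta B^1\rangle|\le CR\sqrt{Nd_0\log m}.$$
Also $|(Z-\tilde Z)\Xi|\le Cd_0\sqrt N$, so by (7) the rest is at most $(C\sqrt\varrho+o(1))Nd_0$.

For small $c_3$ and large $m$, we obtain $\langle\Xi,(Z+\Delta Z)^\top B^1\rangle\ge cNd_0$ throughout the ball. Dividing by $|\Xi|$ proves condition (a).

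### D.3. The kernel detects the output layer

**The configuration.** For standard Gaussians $z,z'$ with correlation $s$, the normalised erf satisfies
$$\mathbb E\phi(z)\phi(z')=\psi(s):=\frac{\arcsin(2s/3)}{\arcsin(2/3)},\qquad\mathbb E\phi'(z)\phi'(z')=\psi'(s).$$
Define functions of $s$ by $\sigma_0=s$, $\gamma_0=0$, and
$$\sigma_l=\psi(\sigma_{l-1}),\qquad\gamma_l=(\sigma_{l-1}+\gamma_{l-1})\psi'(\sigma_{l-1}).$$
Let $r_1=3/2$ and $r_{l+1}=\psi^{-1}(r_l)$. Since $\psi(1)=1$ and $\psi(s)>s$ on $(1,3/2]$, we have $r_1>r_2>\dots>1$. The function $\gamma_l$ is analytic on $(-r_l,r_l)$ and diverges at $r_l$. Hence $\gamma_1,\dots,\gamma_L$ are linearly independent on $(-1,1)$, and there are $s_1,\dots,s_L\in(-1,1)$ and real $\omega_j$ with
$$\sum_j\omega_j\gamma_l(s_j)=\mathbb 1[l=L]\qquad(1\le l\le L).\tag{9}$$

Let $\mathcal P$ consist of $QL$ pairs of unit vectors in mutually orthogonal planes, with $Q$ pairs having inner product $s_j$. Its spectral norm is at most $\sqrt2$. Give these pairs weight $\omega_j/Q$, and let $T$ be the weighted sum of their NTK entries. Constants below do not depend on $Q$, and $m$ is large in terms of $Q$.

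**First-order expansion.** For a pair $(x,x')$, define at initialisation
$$\zeta^l=\sigma_{l-1}b^l(x')+\bar W^l\xi^{l-1},\qquad\xi^l=D^l(x)\zeta^l,\qquad\xi^0=0 .$$
These vectors are flat by the Master theorem. Therefore
$$\langle\Delta b^l(x),\zeta^l\rangle=\langle\Delta p^l(x),\xi^l\rangle+O\big(\sqrt{e(x)}\big).$$
For $l\ge2$, we also have the exact identity
$$\langle\Delta b^l(x),\bar W_0^l\xi^{l-1}\rangle=\langle\Delta p^{l-1}(x),\xi^{l-1}\rangle-\langle b^l(x),\Delta\bar W^l\xi^{l-1}\rangle .$$
Subtract, sum over $l$, and use (6). The sum telescopes to
$$\sum_l\sigma_{l-1}\langle\Delta b^l(x),b_0^l(x')\rangle=\frac{\langle\Delta a,\xi^L\rangle}{\sqrt m}+\sum_{l\ge2}\langle b_0^l(x),\Delta\bar W^l\xi^{l-1}\rangle+O\big(\varrho^2+\sqrt{e(x)}\big).$$

In (4), the forward inner products equal $\sigma_l+O(e(x)+e(x'))+o(1)$. The terms $\langle\Delta b^l(x),\Delta b^l(x')\rangle$ are $O(\varrho^2+e(x)+e(x'))$. The average of $\sqrt{e(x)}$ over $\mathcal P$ is $O(Q^{-1/4})$. Hence
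$$T(\theta)-T(\theta_0)=\langle\Gamma+\Gamma',\Delta\theta\rangle/\sqrt m+O(\varrho^2+Q^{-1/4}).\tag{10}$$
Here $\Gamma$ is the weighted sum, over pairs, of the parameter vectors with $a$-component $\xi^L$ and $W^l$-components $b_0^l(x)(\xi^{l-1})^\top$. The vector $\Gamma'$ is defined with $x$ and $x'$ exchanged.

**Cancellation.** By induction in the Master theorem, the coordinates of $\sqrt m\,\xi^l$ have the limit
$$\phi'(G)\big((\sigma_{l-1}+\gamma_{l-1})\phi'(G')Y'+\hat Z\big).$$
Here $G,G',Y'$ correspond to $g^l(x),g^l(x'),\sqrt m\,p^l(x')$, and $\hat Z$ is the hatted part of $\sqrt m\,\bar W^l\xi^{l-1}$. Indeed, the expected derivative of this expression in $Y'$ is $\gamma_l$, which is the correction coefficient at the next layer. The expression is also uncorrelated with all forward activations. So the next $\hat Z$ is independent of all preactivations, and it is independent of the backward variables as well.

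Now take two different pairs, with inner products $s$ and $\tilde s$. Their limiting preactivations are independent, so
$$\lim\langle\xi^l,\tilde\xi^l\rangle=\mu^{2(L-l)}\gamma_l(s)\gamma_l(\tilde s)+\mu^2\lim\langle\xi^{l-1},\tilde\xi^{l-1}\rangle .$$
Furthermore, $\langle b_0^l(x),b_0^l(\tilde x)\rangle\to\mu^{2(L-l+1)}$ and $\langle\xi^L,a_0\rangle/\sqrt m\to\gamma_L(s)$.

Expand the squared distance from $\Gamma$ to the vector whose $a$-component is $a_0/\sqrt m$ and whose other components vanish. Terms involving the same pair twice contribute $O(1/Q)$. By (9), the other terms cancel up to $O(1/Q)+o(1)$. The same holds for $\Gamma'$. So (10) becomes
$$T(\theta)-T(\theta_0)=2\langle a_0,\Delta a\rangle/m+O(\varrho^2+Q^{-1/4}).$$

This is condition (b). By Lemma 3.3, $T$ falls by at least
$$c'\min\big(1,Nd_0/(m\log m)\big)-CQ^{-1/4}.$$
Some entry changes by at least this amount divided by $\sum_j|\omega_j|$. Since $\log m\le3\log d_0$ for large $d_0$, the theorem follows by taking $Q=\lceil\epsilon^{-4}\rceil$ and $c$ small. ∎

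**Remark D.1.** For $\mathcal P$ extended by orthonormal inputs, each input has a nonzero inner product with at most one other input. So (1) holds for a constant $k$, and $\Sigma\succeq cI$. At each later layer, let $(g,u)$ be a limiting preactivation and its input gradient. The linear Hermite component of $(\phi(g),\phi'(g)u)$ is $(\mu g,\ \mu u+\mathbb E[\phi''(g)u]\,g)$. This triangular map has a bounded inverse, so the eigenvalue bound passes through the layers, and $\Theta\succeq c(L)I$.

## E. Proof of Theorem 4.1

In this section, constants may also depend on $\kappa$ and $\lambda$. The letter $\ell$ denotes a fixed power of $\log m$ that may increase from line to line. By choosing $C$ in the theorem large, we make every quantity $\ell\sqrt{n/m}$ below as small as needed.

Let $\vartheta_r$ denote the parameters of neuron $r$, with initial value $(a_r,w_r)$. Put $\Psi_v(a,w)=aF_v(w)$. Let $U\in\mathbb R^n$ list the outputs and Jacobians, and let $Y$ list their targets, all divided by $\kappa$. Let $\Lambda$ be diagonal, with entries $1$ on output coordinates and $\sqrt\lambda$ on Jacobian coordinates. For standard training, there are only output coordinates.

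Set $v=\Lambda^2(U-Y)$, and use the time $\tau=\kappa^2t/N$. Then
$$\dot\vartheta_r=-\frac{\nabla\Psi_v(\vartheta_r)}{\sqrt m},\qquad\Lambda^{-2}\dot v=-\Theta_\theta v,\qquad z^\top\Theta_\theta z=\frac1m\sum_r|\nabla\Psi_z(\vartheta_r)|^2 .$$
A superscript $(r)$ refers to the flow with neuron $r$ deleted, keeping the factor $1/\sqrt m$. This flow is independent of $(a_r,w_r)$. All flows exist for all time, because $\int|\dot\theta|^2$ is finite.

### E.1. Bounds at initialisation

The following events have probability tending to one.

**(I)** All $|a_r|$, $|\langle w_r,x_i\rangle|$ and $|w_r|/\sqrt{d_0}$ are at most $\log m$, and $|v(0)|^2\le\ell n$. By Lemma B.1(d), $\rho_z(w_r)\le\ell\sqrt n|z|$ for all $r$ and $z$.

**(II)** Simultaneously for all $z$, the averages over $r$ of $F_z(w_r)^2$, $\rho_z(w_r)^2$ and $|\nabla\Psi_z(a_r,w_r)|^2$ are within a factor $1\pm\ell\sqrt{n/m}$ of their expectations.

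To see this, note that each is a quadratic form in $z$ with expectation at least $c|z|^2$. Under the bounds in (I), each is at most $\ell n|z|^2$. Truncating to those bounds changes the expectations by a relative amount $m^{-\omega(1)}$, by Lemma B.1(c). Now apply the matrix Chernoff bound.

**(III)** Let $\tau_*=(\log m)^2$. For all $\tau\le\tau_*$ outside a set $\mathcal B$ of measure at most $m^{-3}$,
$$\rho_{v^{(r)}(\tau)}(w_r)\le\ell\,\|v^{(r)}(\tau)\|_\Sigma\qquad\text{for all }r .$$
For fixed $r$ and $\tau$, independence and Lemma B.1(c) with $p=\log m$ bound the failure probability by $m^{-5}$. Fubini's theorem and Markov's inequality give the claim.

By Lemma B.1(b), the first and second derivatives of $\Psi_z$ are at most $\ell\rho_z(w_r)$ within distance one of $(a_r,w_r)$. By the same lemma and (II), there is a constant $\eta_0\in(0,1)$ such that
$$z^\top\Theta_\theta z\ge\frac1m\sum_rF_z(w_r+\Delta w_r)^2\ge\tfrac12\|z\|_\Sigma^2\tag{11}$$
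whenever all neurons are within $\eta_0$ of their initial values. While this holds, $\frac d{d\tau}|\Lambda^{-1}v|^2\le-\|v\|_\Sigma^2$. Hence
$$|\Lambda^{-1}v(\tau)|\le e^{-c\tau}|\Lambda^{-1}v(0)|,\qquad\int\|v\|_\Sigma^2\,d\tau\le\ell n.\tag{12}$$

### E.2. Bounds during training

Let $\beta^{(r)}=(\vartheta_s-\vartheta_s^{(r)})_{s\ne r}$. Consider the maximal initial subinterval of $[0,\tau_*]$ on which

- every neuron in each of the $m+1$ flows is within $\eta_0$ of its initial value, and
- $|v-v^{(r)}|\le1$ and $|\beta^{(r)}|\le1$ for every $r$.

These conditions hold strictly at time zero, since $|v(0)-v^{(r)}(0)|\le\ell\sqrt{n/m}$. We show that all these quantities stay below $\ell\sqrt{n/m}$ on the interval. By continuity, the interval is then all of $[0,\tau_*]$.

**Movement of neurons.** Let $h(\tau)$ be the maximum of $\rho_{v'}(w_s)/\sqrt m$ over all $s$ and all $v'\in\{v,v^{(1)},\dots,v^{(m)}\}$. Outside $\mathcal B$, (I), (III) and Lemma B.1(a) give
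$$\rho_{v'}(w_s)\le\rho_{v^{(s)}}(w_s)+\ell\sqrt n\le\ell\big(\|v\|_\Sigma+\sqrt n\big).$$
On $\mathcal B$, we have $\rho_{v'}(w_s)\le\ell n$. By (12),
$$\int h^2\,d\tau\le\ell n/m.\tag{13}$$
Every neuron in every flow has speed at most $\ell h$. As the interval has length at most $\tau_*$, each moves by at most $\ell\sqrt{n/m}$.

**Comparison of residuals.** Fix $r$, and put $z=v-v^{(r)}$ and $\beta=\beta^{(r)}$. Let $\Theta^{(r)}$ be the kernel of the flow without neuron $r$. Then
$$\Lambda^{-2}\dot z=-\Theta_\theta z-(\Theta_\theta-\Theta^{(r)})v^{(r)} .$$
The two kernels differ through the missing neuron and through the displacements $\beta_s$. Therefore
$$|z^\top(\Theta_\theta-\Theta^{(r)})v^{(r)}|\le\frac{\ell h}{\sqrt m}\Big(\rho_z(w_r)+\sum_{s\ne r}\rho_z(w_s)|\beta_s|\Big)\le\ell h\|z\|_\Sigma .$$
The last step uses Cauchy–Schwarz, (II) and $|\beta|\le1$. Together with (11), this gives
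$$\frac d{d\tau}|\Lambda^{-1}z|^2\le-\tfrac12\|z\|_\Sigma^2+\ell h^2 .$$
By (13), $|z|^2+\int\|z\|_\Sigma^2\,d\tau\le\ell n/m$.

**Comparison of parameters.** Subtracting the equations for the neurons and using (II) gives $|\dot\beta|\le\ell\|z\|_\Sigma+\ell h|\beta|$. Since $\beta(0)=0$, integration yields $|\beta|\le\ell\sqrt{n/m}$. This closes the continuity argument.

**Large times.** After $\tau_*$, and as long as all neurons remain within $\eta_0$ of their initial values, each has speed at most $\ell\sqrt{n/m}\,|v|$. By (12), the remaining integral of $|v|$ is at most $\ell\sqrt n\,e^{-c\tau_*}\le1$. So every neuron stays within $\ell\sqrt{n/m}$ of its initial value forever, and (12) gives the claimed decay of the loss.

Finally, for all $z$ and $t$,
$$|z^\top(\Theta_{\theta_t}-\Theta_{\theta_0})z|\le\ell\sqrt{\frac nm}\cdot\frac1m\sum_r\rho_z(w_r)^2\le\ell\sqrt{\frac nm}\,\|z\|_\Sigma^2\le\ell\sqrt{\frac nm}\;z^\top\Theta z .$$
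By (II), $\Theta_{\theta_0}$ is within a factor $1\pm\ell\sqrt{n/m}$ of its expectation $\Theta$. This completes the proof. ∎
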